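\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{exx}{Example}
\newenvironment{example}{\begin{exx}}{\hfill$\star$\end{exx}}

\newcommand{\ind}[1]{\operatorname{Ind}({#1})}
\newcommand{\T}{\mathcal{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\id}{\mathrm{id}}

\title{A Short Proof of Generic Global Constructibility for a Planar
Vehicle Subject to Range Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar vehicle knows the shape of its trajectory and collects $N$
exact ranges from known anchors. Riz, Palopoli and Fontanelli showed,
one setting at a time, that it can generically localise itself if
$N\ge4$, no anchor supplies more than $N-2$ ranges, and the last
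measurement point avoids certain lines. We prove this theorem by a
single count of parameters, from which both thresholds can be read off.
The proof holds for every layout of distinct anchors and every order of
the measurements, provided that the first $N-1$ points lie outside a
proper algebraic set. Some such proviso is unavoidable, and we
characterise the cases in which the conclusion holds. Short separate
arguments give the converse, up to tangent configurations, and the
number of lines, under explicit nondegeneracy conditions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A mobile robot has to know where it is before it can carry out most of
its tasks. Odometry gives the shape of the path travelled, but not its
position and orientation in the environment. A common way to recover
them is to measure distances from fixed devices, called \emph{anchors}.
If the anchors are sparse, the distances are collected one at a time
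along the path, and ordinary trilateration does not apply.

In this paper, we revisit the question of when such measurements
determine the trajectory with no prior estimate, a property known as
\emph{global constructibility}. The answer, due to Riz, Palopoli and
Fontanelli~\cite[Thm.~3]{riz}, is that $N\ge4$ measurements suffice if
no anchor collects more than $N-2$ of them and the last point stays off
finitely many lines.

\textbf{Related work:}
The proof in~\cite{riz} goes through five ways of distributing the
measurements among the anchors: $2+2$, $2+1+1$, $3+2$, $3+1+1$ and
$1+1+1+1$. It first counts the solutions of the smaller settings, with
B\'ezout's theorem for $1+1+1$, and it settles $2+2$ by computing the
invariants of a conic. For $2+1+1$ and the related settings, it views
the possible positions of an anchor from the vehicle and takes their
perpendicular bisectors. We borrow this last idea. A counterexample to
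localisation from three ranges is given in~\cite{three}.

The same equations describe the relative pose of two robots. There,
three distances generically leave at most six poses~\cite{zhou}, and
four almost always leave one~\cite{shames}. The bound six is classical
for planar parallel manipulators (see~\cite{rojas,wenger}). In rigidity
theory, uniqueness for generic trajectories \emph{and generic anchors}
falls under the characterisation of globally rigid graphs in the
plane~\cite{connelly,jackson}. The shortest related argument that we
know is Tanigawa's, for rigid bodies joined by disjoint
bars~\cite[Sec.~3]{tanigawa}. It assumes that the structure stays rigid
when a bar is deleted, and eliminates the finitely many wrong
realisations by choosing both ends of that bar generically. Here the
anchors are prescribed, and they may be shared by several measurements.

Counting the parameters of the ambiguous instances is a standard method
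in phase retrieval and in orbit separation~\cite{balan,dym}. We have
not found it applied to the present problem.

\textbf{Paper contributions:}
Instead of fixing the trajectory and solving for the wrong poses, we fix
a wrong pose and list the trajectories that fail to detect it. The list
is immediate, because each measurement point is either free or confined
to a line. The ambiguous trajectories thus form families with $N+3$ or
$N+n_i+1$ parameters, where $n_i$ is the number of measurements from the
$i$-th anchor. A trajectory has $2N$ coordinates, and
\begin{equation}
\label{eq:thresholds}
\begin{aligned}
N+3<2N &\iff N\ge4,\\
N+n_i+1<2N &\iff n_i\le N-2 .
\end{aligned}
\end{equation}
These are exactly the hypotheses of the theorem. The resulting proof
treats all settings and all $N$ together, solves no system of range
equations, and needs no earlier count of solutions.

The statement in~\cite{riz} places no condition on the first $N-1$
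points, although the counts behind it are made for generic trajectories.
Some condition is necessary (Example~\ref{ex:rotation}). We prove the
theorem for generic positions of these points
(Theorem~\ref{thm:main}) and identify exactly the positions for which
its conclusion holds (Fact~\ref{fact:exact}). To cover the rest of the
taxonomy in~\cite{riz}, we also prove the converse up to tangencies
(Theorem~\ref{thm:negative}) and count the lines under explicit
geometric conditions (Theorem~\ref{thm:explicit}).

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:single}
describes what one anchor can detect. Section~\ref{sec:more} deals with
several anchors, and Section~\ref{sec:conclusions} concludes. The whole
proof of the main theorem consists of Lemma~\ref{lem:bisector}, its
consequence~\eqref{eq:E}, and Section~\ref{subsec:positive}.

\section{Background and Problem Formulation}
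\label{sec:problem}

We adopt the model of~\cite{riz}. The inputs determine the path of the
vehicle up to a roto-translation, and the inputs and the path together
determine the state. To reconstruct the final state, it is therefore
enough to place a path of known shape in the plane.

We identify the plane with $\mathbb{C}$ and write $\jj$ for the
imaginary unit. A \emph{roto-translation} is a map
\begin{equation*}
h(z)=e^{\jj\theta}z+t,\qquad \theta\in\mathbb{R},\quad t\in\mathbb{C}.
\end{equation*}
If $h\ne\id$ fixes a point, then it is a rotation about that point and
fixes no other.

The anchors $B_1,\dots,B_p$ are distinct known points. The trajectory is
represented by the true positions $\T=(P_0,\dots,P_{N-1})$ at which the
measurements are taken. Measurement $k$ comes from a known anchor
$A_k\in\{B_1,\dots,B_p\}$ and returns $\rho_k=|P_k-A_k|$. We denote by
$n_i$ the number of indices $k$ with $A_k=B_i$, and we name a setting by
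its nonzero $n_i$, as in $2+1+1$.

Any placement of the trajectory can be written as $h^{-1}(\T)$. Since
$h$ preserves distances, this placement reproduces measurement $k$ if
and only if
\begin{equation}
\label{eq:pass}
|P_k-h(A_k)|=|P_k-A_k| .
\end{equation}
We then say that $h$ \emph{passes} measurement $k$.

\begin{definition}
The trajectory $\T$ is $\ind{n}$ if exactly $n$ roto-translations pass
all the measurements. It is \textbf{constructible} if it is $\ind1$,
i.e.\ if only the identity does, and \textbf{ambiguous} otherwise.
\end{definition}

\subsection{Problem Statement}
We call $(P_0,\dots,P_{N-2})$ the \emph{prefix} of $\T$, and we write
$B=A_{N-1}$ for the last anchor. Let $H$ be the set of roto-translations
that pass the first $N-1$ measurements. The points $h(B)$, $h\in H$, are
the \emph{virtual anchors}: the positions that $B$ may still have
relative to the trajectory. A \emph{critical line} is the perpendicular
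bisector of $B$ and a virtual anchor other than $B$.

For a given prefix, let $E$ be the set of last points $P_{N-1}$ that
make $\T$ ambiguous. Our goal is to show that, if $N\ge4$, all
$n_i\le N-2$ and the prefix is generic, then there are finitely many
critical lines and $E$ is their union.

\section{Global constructibility with a single anchor}
\label{sec:single}

For a roto-translation $h$ and an anchor $A$, set
\begin{equation*}
L(h,A)=\{P:\ |P-h(A)|=|P-A|\}.
\end{equation*}

\begin{lemma}
\label{lem:bisector}
The map $h$ passes measurement $k$ if and only if $P_k\in L(h,A_k)$. If
$h(A)=A$, then $L(h,A)$ is the whole plane. Otherwise it is the line
\begin{equation}
\label{eq:line}
P=\tfrac12\bigl(A+h(A)\bigr)+\jj s\bigl(h(A)-A\bigr),
\qquad s\in\mathbb{R}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is~\eqref{eq:pass}, and the second is clear. The points
equidistant from two distinct points form their perpendicular bisector,
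which is~\eqref{eq:line}.
\end{proof}

Applied to the last measurement, the lemma gives, for every prefix,
\begin{equation}
\label{eq:E}
E=\bigcup_{h\in H\setminus\{\id\}}L(h,B).
\end{equation}

An anchor does not detect the rotations about itself, so with a single
anchor every trajectory is $\ind\infty$. The next lemma tells which of
these rotations survive a measurement from another anchor.

\begin{lemma}
\label{lem:rotation}
Let $A$ be an anchor different from $A_k$ and from $P_k$, and let
\begin{equation*}
\eta_k(A)=\arg\frac{P_k-A}{A_k-A}.
\end{equation*}
The rotation by $\theta$ about $A$ passes measurement $k$ if and only if
$\theta\equiv0$ or $\theta\equiv2\eta_k(A)$ modulo $2\pi$.
\end{lemma}

\begin{proof}
By the law of cosines, \eqref{eq:pass} is equivalent to
$\cos(\eta_k(A)-\theta)=\cos\eta_k(A)$.
\end{proof}

\section{Global constructibility with more anchors}
\label{sec:more}

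\subsection{Pathological conditions}
\label{subsec:pathological}

We first show why the prefix cannot be arbitrary. Both examples are
variations on those in~\cite[Sec.~IV-A]{riz}.

\begin{example}[Rotation]
\label{ex:rotation}
Take any anchors and any sequence $A_0,\dots,A_{N-1}$. Let $h\ne\id$ be
a rotation about the last anchor $B$, and choose $P_k\in L(h,A_k)$ for
$k\le N-2$. Then $h$ passes all the measurements, wherever the last
point lies. Hence $E$ is the whole plane.
\end{example}

\begin{example}[Translation]
\label{ex:translation}
Let $P_k=A_k+v$ for $k\le N-2$, with $v\ne0$, and write $P_{N-1}=B+v'$.
The translation by $t$ passes all the measurements when $|t-v|=|v|$ and
$|t-v'|=|v'|$. These two circles meet at $t=0$, and they meet again if
$v'$ is not a real multiple of $v$. Hence $E$ contains the complement of
a line.
\end{example}

Call a prefix \emph{regular} if it has finitely many virtual anchors and
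no $h\in H\setminus\{\id\}$ fixes $B$.

\begin{fact}
\label{fact:exact}
For a regular prefix, there are finitely many critical lines and $E$ is
their union. For any other prefix, no finite union of lines contains
$E$.
\end{fact}

\begin{proof}
The first claim is~\eqref{eq:E}. If some $h\in H\setminus\{\id\}$ fixes
$B$, then $E$ is the plane. If there are infinitely many virtual
anchors, then $E$ contains infinitely many distinct lines, because
$h(B)$ is the mirror image of $B$ in the line $L(h,B)$.
\end{proof}

\subsection{Conditions for unconstructibility}
\label{subsec:negative}

The thresholds in~\eqref{eq:thresholds} fail exactly when some
$n_i\ge N-1$, which includes $N\le2$, or when $N=3$. The exceptions in
the next theorem are the geometric form of the tangencies
in~\cite[Cases~1--4]{riz}. Part~(b) uses a parity argument in the spirit
of~\cite{hendrickson}.

\begin{theorem}
\label{thm:negative}
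(a) If an anchor $A$ collects all the measurements, $\T$ is ambiguous.
If it collects all but the $k$-th, $\T$ is ambiguous unless $A$, $A_k$
and $P_k$ are collinear.

(b) If $N=3$ and the ranges are positive, $\T$ is ambiguous unless the
three lines $A_kP_k$ have a common point or are all parallel.
\end{theorem}

\begin{proof}
(a) Rotate about $A$, by any angle in the first case and by $2\eta_k(A)$
in the second (Lemma~\ref{lem:rotation}).

(b) The roto-translations that pass measurement $0$ form a torus $M$,
parametrised by $\theta$ and by the position of $h(A_0)$ on a circle.
Define $f:M\to\mathbb{R}^2$ by $f(h)=(|P_k-h(A_k)|^2)_{k=1,2}$.

If the identity is a critical point of $f$, then some nonzero velocity
field $V(z)=\jj\omega z+v$, with $\omega$ real, has $V(A_k)$ orthogonal
to $P_k-A_k$ for $k=0,1,2$. If $\omega=0$, the three lines are parallel.
Otherwise $V(z)=\jj\omega(z-c)$ for some $c$, and they all contain $c$.

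In the remaining case, suppose that $\T$ is constructible. Then $f(\id)$
is a regular value with exactly one preimage. For a smooth map from a
compact manifold without boundary to a connected manifold of the same
dimension, the number of preimages has the same parity at all regular
values~\cite[\S4]{milnor}. A point outside the compact set $f(M)$ is a
regular value with no preimage, a contradiction.
\end{proof}

\subsection{Conditions for constructibility}
\label{subsec:positive}

We now prove the main theorem. The only tool is the familiar fact that a
family with too few parameters satisfies a polynomial equation.

\begin{lemma}
\label{lem:count}
Let $m<n$, and let the components of
$\varphi:\mathbb{R}^m\to\mathbb{R}^n$ be polynomials in
$\cos\theta,\sin\theta,x_1,\dots,x_{m-1}$. Then some nonzero real
polynomial vanishes on the image of $\varphi$.
\end{lemma}

\begin{proof}
Let $\delta$ bound the degrees of the components. The polynomials $F$ of
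degree at most $d$ on $\mathbb{R}^n$ form a space of dimension at least
$d^n/n!$. Each $F\circ\varphi$ has frequencies at most $\delta d$ in
$\theta$ and degree at most $\delta d$ in each $x_i$, so it lies in a
fixed space of dimension at most $(2\delta d+1)^m$. For large $d$, the
linear map $F\mapsto F\circ\varphi$ has a nonzero kernel.
\end{proof}

Fix the anchors and the sequence $A_0,\dots,A_{N-1}$. Let
$\T\in\mathbb{R}^{2N}$ be ambiguous, and let $h\ne\id$ pass all its
measurements. There are two possibilities.

\paragraph{No anchor is fixed}
By Lemma~\ref{lem:bisector}, each $P_k$ is given by~\eqref{eq:line},
with $A=A_k$ and one real parameter $s_k$. The map $h$ has three real
parameters. Thus $\T$ belongs to a family with $N+3$ parameters.

\paragraph{The anchor $B_i$ is fixed}
Then $h(z)=B_i+e^{\jj\theta}(z-B_i)$ has one parameter and fixes no
other anchor. The $n_i$ points measured by $B_i$ take two parameters
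each, and the others take one each by~\eqref{eq:line}. Thus $\T$ belongs
to a family with $1+2n_i+(N-n_i)=N+n_i+1$ parameters.

In each of these $p+1$ families, the coordinates of $\T$ are polynomials
in $\cos\theta$, $\sin\theta$ and the remaining parameters. This leads
to the main result.

\begin{theorem}
\label{thm:main}
Take any distinct anchors and any sequence $A_0,\dots,A_{N-1}$ with
$N\ge4$ and $n_i\le N-2$ for all $i$. There is a nonzero polynomial $G$
in the $2N-2$ real coordinates of the prefix with the following
property. For every prefix with $G\ne0$, hence for almost every prefix,
there are finitely many critical lines, and $\T$ is constructible if and
only if its last point lies on none of them.
\end{theorem}

\begin{proof}
By~\eqref{eq:thresholds}, each family has fewer than $2N$ parameters.
Lemma~\ref{lem:count} gives a nonzero polynomial for each family, and
their product $F$ vanishes at every ambiguous trajectory. Expand $F$ in
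the two coordinates of $P_{N-1}$, and let $G$ be one of its nonzero
coefficients.

Fix a prefix with $G\ne0$. Then $F$ becomes a nonzero polynomial in
$P_{N-1}$ that vanishes on $E$. So $E$ is not the plane, and every set
in the union~\eqref{eq:E} is a critical line. Each of these lines
contributes a linear factor to that polynomial, so there are finitely
many of them.
\end{proof}

\begin{remark}
By Fact~\ref{fact:exact}, the conclusion also holds for the regular
prefixes with $G=0$, and no choice of finitely many lines makes it true
for the others. Nothing is assumed about the layout of the anchors,
which may for instance be collinear.
\end{remark}

\subsection{Number of critical lines}
\label{subsec:number}

The analysis in~\cite{riz} also bounds the number of lines in each
setting. We recover these bounds, with conditions that can be checked on
a given prefix. Parts~(a) and~(b) of the next lemma are the circle
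intersections used in~\cite{riz}. Part~(c) is the classical elimination
for parallel manipulators, whose double roots are discussed
in~\cite{wenger}.

\begin{lemma}
\label{lem:poses}
We have $|H|\le\nu$ if the prefix contains one of the following
patterns.
\begin{itemize}
\item[(a)] $3+1$, with $\nu=2$: three non-collinear points measured by
an anchor $A$, and a point $Q\ne A$ measured by an anchor $A'\ne A$.
\item[(b)] $2+1$, with $\nu=4$: two distinct points measured by $A$, and
a point $Q$ measured by $A'\ne A$, where $Q$ is neither $A$ nor the
mirror image of $A$ in the line through the two points.
\item[(c)] $1+1+1$, with $\nu=6$: three distinct points measured by
three distinct anchors, such that no roto-translation sends each of
these anchors to its point.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h\in H$. In~(a) we have $h(A)=A$, and in~(b) $h(A)$ is $A$ or its
mirror image. Given $h(A)$, the point $h(A')$ lies on two known circles
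with the distinct centres $h(A)$ and $Q$, so it has at most two
positions. Since $h(A)$ and $h(A')$ determine $h$, both bounds follow.

In~(c), number the three measurements $0,1,2$, and write $h(z)=uz+t$
with $u=e^{\jj\theta}$. Then $t$ lies on the three circles with centres
$c_k=P_k-uA_k$ and radii $\rho_k$. By hypothesis the centres never all
coincide, so each $\theta$ allows at most two values of $t$. Put
$a=c_1-c_0$, $b=c_2-c_0$ and $y=t-c_0$. Then $|y|=\rho_0$ and
\begin{align*}
\bar a y+a\bar y&=|a|^2+\rho_0^2-\rho_1^2,\\
\bar b y+b\bar y&=|b|^2+\rho_0^2-\rho_2^2 .
\end{align*}
Eliminating $\bar y$ gives $\Delta y=w$, where $\Delta=\bar ab-a\bar b$
and
\begin{equation*}
w=ab(\bar a-\bar b)+(\rho_0^2-\rho_1^2)b-(\rho_0^2-\rho_2^2)a .
\end{equation*}
Hence $\theta$ is a zero of $\Psi=|w|^2-\rho_0^2|\Delta|^2$.

As $\bar u=u^{-1}$, the powers of $u$ range from $-1$ to $1$ in
$\Delta$, and from $-1$ to $2$ in $w$. The extreme coefficients of $w$
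are
\begin{align*}
w_{-1}&=-(P_1-P_0)(P_2-P_0)\overline{(A_1-A_2)},\\
w_{2}&=(A_1-A_0)(A_2-A_0)\overline{(P_1-P_2)},
\end{align*}
and both are nonzero. So $\Psi$ is a trigonometric polynomial of degree
exactly $3$, with at most six zeros per period, counted with
multiplicity. A zero with $\Delta\ne0$ allows at most one $t$. At a zero
with $\Delta=0$ we also have $w=0$, so that zero is at least double, and
it allows at most two values of $t$. Thus $|H|\le6$.
\end{proof}

\begin{theorem}
\label{thm:explicit}
Suppose that the prefix contains a pattern of Lemma~\ref{lem:poses}, and
two measurements $k,l$ whose angles $\eta_k(B)$ and $\eta_l(B)$ are
defined and differ modulo $\pi$. Then there are at most $\nu-1$ critical
lines, and $\T$ is constructible if and only if its last point lies on
none of them.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rotation}, no rotation $h\ne\id$ about $B$ passes both
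measurements. Now apply~\eqref{eq:E} and $|H|\le\nu$.
\end{proof}

\begin{table}[t]
\centering
\caption{Upper bounds on the number of lines to avoid, under the
hypotheses of Theorem~\ref{thm:explicit}}
\label{tab:lines}
\begin{tabular}{lcccc}
\toprule
Setting & Pattern & $\nu$ & $\binom{\nu}{2}$ & In~\cite{riz}\\
\midrule
$3+2$,\ \ $3+1+1$ & $3+1$ & 2 & 1 & 1\\
$2+2$,\ \ $2+1+1$ & $2+1$ & 4 & 6 & 6\\
$1+1+1+1$ & $1+1+1$ & 6 & 15 & 28\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The vehicle can compute the virtual anchors in its own frame, but it
does not know which one is the true anchor. It therefore avoids the
bisectors of all pairs of distinct virtual anchors. These are the lines
of~\cite{riz}. They include the critical lines, and
Table~\ref{tab:lines} bounds their number.

If $B$ has already measured a point $P_m$, all the virtual anchors are
at distance $\rho_m$ from $P_m$, so all the lines pass through $P_m$.
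This gives the concurrent lines of the setting $2+2$. There, the angle
condition says that $B$ is not collinear with the two points measured by
the other anchor, an exception also noted in~\cite{riz}. In the setting
$3+2$, the virtual anchors are equidistant from the first anchor as
well, so the single line joins that anchor to $P_m$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have derived the global constructibility theorem of~\cite{riz} from
one observation: a wrong pose that moves an anchor escapes a measurement
from it only when the measurement point lies on a line. Counting
parameters then yields both thresholds, $N\ge4$ and $n_i\le N-2$, for
arbitrary distinct anchors and a generic prefix. The individual settings
are needed only to make the conditions and the number of lines explicit.
We have assumed exact data and have not revisited the local analysis
of~\cite{riz}. A natural next step is to carry out the same count in
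three dimensions, where a rotation can fix several collinear anchors.

\end{document}
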